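\documentclass[preprint,12pt]{elsarticle}
\usepackage{enumitem,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ceiling}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Err}{\mathcal{E}}

\begin{document}
\begin{frontmatter}

\title{Streaming Approximation Schemes for Total Completion Time
When Only Some Machines Have Guaranteed Processing Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stream of $n$ jobs is to be scheduled on $m$ parallel machines with
time-varying capacities so that the total completion time is minimized.
Fu, Huo and Zhao gave a one-pass approximation scheme for fixed $m$ when
every machine always has capacity at least $\alpha_0>0$. They asked whether
one machine can be exempted from this bound. We show that all machines but
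one can be exempted. If $m_1\ge1$ machines obey the bound, a
$(1+\epsilon)$-approximation is obtained deterministically from a one-pass
sketch of $O(\kappa\log^3n)$ words, where
$\kappa=\epsilon^{-1}\max\{1/\alpha_0,\sqrt{m/(m_1\alpha_0)}\}$.
This is optimal up to polylogarithmic factors when $m_1\le m/2$ and
$\kappa\le m$. If $m_1\ge m-1$, or if $m_1$ exceeds a threshold depending
only on $\epsilon$ and $\alpha_0$, then for fixed $\epsilon$ and $\alpha_0$
the time spent after the pass is polynomial in $m$ and $\log n$. The earlier
scheme is exponential in $m$. For $m_1=1$, no scheme achieves such a running
time on jobs given by sizes and multiplicities unless $P=NP$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Scheduling on a resource whose availability changes over time was considered
by Baker and Nuttle \cite{bn80} in 1980, with a fluctuating workforce as an
example. In 1987, Adiri and Yehudai \cite{ay87} treated machines whose
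service rates change between jobs. In 2016, Hall, Leung and Li \cite{hll16}
reached a similar model from multitasking, where routine duties take up part
of the capacity of a team.

In 2022, Fu, Huo and Zhao \cite{source} brought the total completion time
objective for such machines to the data stream model, in which the jobs are
too numerous to store. Their approximation scheme has two restrictions. Its
running time has the number of machines in the exponent, and no machine may
ever drop below a fixed positive capacity. The second restriction excludes
even a single shutdown for maintenance. This paper shows how to relax both
restrictions, and at what price in memory and time.

\subsection{Problem Definition}

The jobs $N=\{1,\dots,n\}$ are available at time $0$. Their processing times,
or \emph{sizes}, are positive integers $p_j\le p_{max}$ and arrive as a
stream. Each machine $M_i$, $1\le i\le m$, has a \emph{profile}. This is a
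partition of $[0,\infty)$ into finitely many intervals with rational
endpoints, the $k$-th of which has a rational capacity
$\alpha_{i,k}\in[0,1]$. A machine processes one job at a time, at a rate
equal to its capacity. A job holds its machine until it is finished, and
makes no progress while the capacity is $0$. The \emph{cost} of a schedule is
$\sum C_j$.

The machines $M_1,\dots,M_{m_1}$, where $m_1\ge1$, are \emph{reliable}: their
capacity is never below $\alpha_0\in(0,1]$. The other profiles are arbitrary.
Both $m$ and $m_1$ are part of the input. We write
$P,\alpha_{i\le m_1,k}\ge\alpha_0\mid stream\mid\sum C_j$ for this problem.
A $(1+\epsilon)$-approximation is a number between the optimal cost and
$1+\epsilon$ times that cost.

As in \cite{source}, only the jobs are streamed, space is counted in words,
and computing the rounded logarithm of a size takes one step. A word has
$O(\log\frac{nmp_{max}}{\epsilon\alpha_0})$ bits. Amortized update times
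exclude a one-time cost proportional to the space. In asymptotic bounds,
logarithms are taken to be at least $1$. The symbol $\Pi$ stands for a
polynomial, of absolute constant degree, in $m$, $1/\epsilon$, $1/\alpha_0$,
$\log n$, $\log p_{max}$ and the encoding length of the profiles. Finally,
\[
\kappa=\frac1\epsilon\max\Big\{\frac1{\alpha_0},
\sqrt{\frac{m}{m_1\alpha_0}}\Big\}.
\]

\subsection{Literature Review}

We begin with results in which all jobs are stored. Lee and Liman
\cite{ll93} proved NP-hardness and gave a $3/2$-approximation for two
machines, one of which shuts down at a given time. For general profiles, Fu,
Huo and Zhao \cite{offline} showed that the problem is inapproximable without
a reliable machine unless $P=NP$. They gave a
$\ceiling{m/m_1}/\alpha_0$-approximation in general, and an approximation
scheme when $m$ is fixed and $m_1\ge m-1$. For weighted jobs, efficient
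approximation schemes are known on one machine of varying speed (Megow and
Verschae \cite{mv18}) and on many machines of constant speeds (Epstein and
Levin \cite{el25}).

In the data stream model, Cormode and Vesel\'y \cite{cv21} applied quantile
summaries to bin packing, and Fu, Huo and Zhao \cite{makespan} treated
makespan under varying capacity. The best streaming result we know for our
objective is the main theorem of \cite{source}, which assumes $m_1=m$. It
reads the stream in $O(\frac1{\epsilon\alpha_0}\log p_{max})$ words, or in
$O(\frac1{\epsilon\alpha_0}\min\{\log\frac n{\epsilon\alpha_0},
\log p_{max}\})$ words if $n$ is known within a constant factor. It then
spends time
$(\frac m{\epsilon\alpha_0}\log\frac{np_{max}}{\epsilon\alpha_0})^{O(m)}$.
The case in which one machine has an arbitrary profile is left open there.

\subsection{New Contribution}

Our main result, Theorem~\ref{thm:main}, improves that theorem in three ways.
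\begin{enumerate}
\item \emph{One reliable machine suffices.} This answers the question of
\cite{source}. The sketch has $O(\kappa\log^3n)$ words for all
$1\le m_1\le m$.
\item \emph{The number of machines leaves the exponent.} For $m_1\ge m-1$,
which includes the setting of \cite{source}, the time after the pass is
\[
\big(\tfrac2{\epsilon\alpha_0}\big)^{O(\min\{m,\,(\epsilon\alpha_0)^{-2}\})}
\cdot\Pi .
\]
The bound with exponent $O((\epsilon\alpha_0)^{-2})$ also holds whenever
$m_1\ge c_0/(\epsilon^2\alpha_0)$, for an absolute constant $c_0$, however
many other machines there are.
\item \emph{No advance information is needed.} For $m_1=m$ we attain the
smaller space bound of \cite{source} without an estimate of $n$ or $p_{max}$,
and with constant amortized update time.
\end{enumerate}
Even for stored jobs, we know of no earlier scheme for general profiles that
allows two unrestricted machines or takes $m$ as part of the input.

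Section~\ref{sec:lower} gives two lower bounds. When $m_1\le m/2$, every
streaming algorithm with constantly many passes needs
$\Omega(\min\{\kappa,m\})$ bits. When $m_1=1$ and $m$ is part of the input,
the problem solved after the pass is NP-hard to approximate within some
constant factor.

\section{A Scheme for
$P,\alpha_{i\le m_1,k}\ge\alpha_0\mid stream\mid\sum C_j$}

We keep the two-stage outline of \cite{source}.
\begin{itemize}
\item[] \textbf{Stage 1:} Compress the stream into a job set with few
distinct sizes.
\item[] \textbf{Stage 2:} Find a near-optimal schedule of that job set.
\end{itemize}
On an unrestricted machine, the slightest extra load can delay a job without
bound. Our rounding steps therefore leave some jobs out, and these jobs are
afterwards inserted on the reliable machines. We first bound the cost of this
insertion.

\subsection{Inserting Jobs on the Reliable Machines}

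A job set is a multiset of positive sizes, stored as a list of distinct sizes
with multiplicities. For a job set $X$, let $F_X(x)$ be the number of jobs
larger than $x$. Unless limits are shown, integrals are over $[0,\infty)$,
and $\|\cdot\|$ is the $L_2$ norm. The total size of $X$ is $P(X)=\int F_X$.
For an integer $r\ge0$, the total size without the $r$ largest jobs is
\[
T_X(r)=\int(F_X(x)-r)^+\,dx .
\]
Let $W_i(t)$ be the work that $M_i$ can do by time $t$, and let
$f_i(w)=\min\{t\ge0:W_i(t)\ge w\}$, possibly infinite. On a reliable machine,
$f_i$ is continuous and piecewise linear with slopes in $[1,1/\alpha_0]$.

Shortest processing time (SPT) order is optimal on each machine. Thus a
schedule is given by job sets $X_1,\dots,X_m$, and its cost is
$\sum_i\sigma_i(X_i)$, where
\[
\sigma_i(X)=\sum_{r\ge0}f_i(T_X(r)).
\]
Summing over the number of unfinished jobs in this way is the unweighted form
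of the viewpoint of \cite{mv18}. A sum $\sum_{r=1}^{c}f_i(w+rq)$ splits into
one arithmetic series per interval of the profile, so costs can be computed
in polynomial time from the lists. Write $\OPT(Y)$ for the optimal cost of a
job set $Y$.

We have $f_i(w)\ge w$ and $\sum_rT_X(r)=\int F_X(F_X+1)/2$. Together with the
Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:basic}
\|F_X\|^2\le2\sigma_i(X),\qquad P(Y)\le\OPT(Y),\qquad
\|F_Y\|^2\le2m\OPT(Y).
\end{equation}
We say that $Y$ \emph{dominates} $X$ if $F_Y\ge F_X$. In that case a schedule
of $Y$ yields a schedule of $X$ of no greater cost: put the $r$-th largest
job of $X$ in the place of the $r$-th largest job of $Y$.

Fix a sufficiently small absolute constant $c_*>0$, and set
\[
\theta=c_*\epsilon,\quad \delta=\frac1{\ceiling{\kappa/c_*}},\quad
K_1=\ceiling{\frac m\theta\sqrt{\frac m{m_1\alpha_0}}},\quad
K_2=\ceiling{\frac1{\theta^2\alpha_0^2}} .
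\]
The constants hidden in $O(\theta)$ will not depend on $c_*$. For a function
$\Delta\ge0$, define
\[
\Err(\Delta)=\frac1{\alpha_0}\int\Delta+
\frac{\|\Delta\|^2}{\theta\alpha_0m_1}.
\]
Note that $\Err(\Delta+\Delta')\le2\Err(\Delta)+2\Err(\Delta')$.

\begin{lemma}\label{lem:insert}
Let $X_1,\dots,X_m$ be a schedule of cost $\sigma$. Each of the following can
be done in polynomial time.
\begin{enumerate}[label=(\arabic*)]
\item Given a job set $D$, add its jobs to the reliable machines so that the
cost becomes at most $(1+3\theta)\sigma+2\Err(F_D)$.
\item Given a job set $Y$, find a schedule of $Y$ whose cost is at most
$(1+3\theta)\sigma+2\Err(\Delta)$ for every non-increasing $\Delta\ge0$ with
$F_Y\le\sum_iF_{X_i}+\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Deal the jobs of $D$, largest first, cyclically to the reliable machines,
starting at a uniformly random one. We bound the expected cost. The algorithm
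tries all $m_1$ starting machines.

Consider the first round of dealing. A reliable machine $M_i$ receives one
job, of a size $p$ satisfying $\pi(x):=\Pr[p>x]\le F_D(x)/m_1$, where $p=0$
means no job. Let $a_r$ be the $r$-th largest size in $X=X_i$, with
$a_0=\infty$ and $a_r=0$ for $r>|X|$. The new job increases $T_X(r)$ by
$\min\{p,a_r\}$. The expected increase in the cost of $M_i$ is therefore
\[
I=\sum_{r\ge0}\int_0^{a_r}\pi(x)f_i'(T_X(r)+x)\,dx .
\]
Summation by parts gives
$\sigma_i(X)=\sum_{r\ge1}r\int_0^{a_r}f_i'(T_X(r)+x)\,dx$. Hence
\[
I-\theta\sigma_i(X)\le\frac1{\alpha_0}\int\sum_{r\ge0}(\pi(x)-\theta r)^+dx
\le\frac1{\alpha_0}\int\Big(\pi+\frac{\pi^2}{2\theta}\Big).
\]
So the expected cost after the first round is at most
\begin{equation}\label{eq:round1}
(1+\theta)\sigma+\frac{P(D)}{\alpha_0}+\frac{\|F_D\|^2}{2\theta\alpha_0m_1}.
\end{equation}

Now let $X$ be the jobs on $M_i$ after the first round, and let $Z$ be the
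jobs it receives later. Put $\beta=1/(1+\theta)$. For every real $t\ge0$,
\[
T_{X\cup Z}(\floor t)\le T_X(\floor{\beta t})+T_Z(\floor{(1-\beta)t}),
\]
because the right side omits at most $\floor t$ jobs. Apply $f_i$, use
$f_i'\le1/\alpha_0$, and integrate over $t$. This gives
\[
\sigma_i(X\cup Z)\le(1+\theta)\sigma_i(X)
+\frac{1+\theta}{\theta\alpha_0}\sum_{r\ge0}T_Z(r).
\]
For $s>m_1$, the $s$-th largest job of $D$ is counted
$\ceiling{(s-m_1)/m_1}\le(s-1)/m_1$ times in the last sum for its machine.
Over all machines these sums therefore total at most $\|F_D\|^2/(2m_1)$.
With \eqref{eq:round1}, the final expected cost is at most
$(1+\theta)^2\sigma+(1+\theta)\Err(F_D)$.

(2) Define $D$ by $F_D(x)=\sup_{y\ge x}(F_Y(y)-\sum_iF_{X_i}(y))^+$. Then
$F_D\le\Delta$, and $D\cup X_1\cup\dots\cup X_m$ dominates $Y$. Apply (1).
\end{proof}

The next lemma lists the shortfalls that we can afford.

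\begin{lemma}\label{lem:errors}
Let $Y$ be a job set, and let $q(K)$ be the size of its $K$-th largest job,
or $0$ if $|Y|<K$. Then $\Err(\Delta)=O(\theta)\OPT(Y)$ in each of these
cases:
\begin{enumerate}[label=(\arabic*)]
\item $\Delta=\delta F_Y$;
\item $\Delta\le2m$, and $\Delta$ vanishes on $[q(K_1),\infty)$;
\item $m_1\ge1/(\theta^2\alpha_0)$, $\|\Delta\|^2=O(\OPT(Y))$, and $\Delta$
vanishes on $[q(K_2),\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Case (1) follows from \eqref{eq:basic}, since $\delta\le\theta\alpha_0$ and
$\delta^2\le\theta^2\alpha_0m_1/m$.

In case (2), $K_1^2q(K_1)\le\|F_Y\|^2\le2m\OPT(Y)$. Hence
$q(K_1)\le2\theta^2\alpha_0m_1\OPT(Y)/m^2$, and
$\Err(\Delta)\le(4\theta^2+8\theta)\OPT(Y)$.

In case (3), $q(K_2)\le P(Y)/K_2\le\theta^2\alpha_0^2\OPT(Y)$. Hence
$\int\Delta\le\sqrt{q(K_2)}\,\|\Delta\|=O(\theta\alpha_0)\OPT(Y)$. The second
term of $\Err(\Delta)$ is at most $\theta\|\Delta\|^2$.
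\end{proof}

\subsection{Stage 1: Building the Sketch}

\begin{definition}
A \textbf{sketch} of $N$ is a job set $B$ with integer sizes that dominates
$N$ and satisfies $\OPT(B)\le(1+O(\theta))\OPT(N)$.
\end{definition}

We give two constructions, neither of which looks at the profiles. The first
rounds sizes geometrically, as in \cite{source}. It discards jobs by a rule
that does not require $n$. A size $p$ has \emph{class} $k$ if
$(1+\delta)^{k-1}\le p<(1+\delta)^k$.

\medskip
\noindent\textbf{Algorithm for the sketch by rounded sizes}
\begin{enumerate}[label=\arabic*.]
\item Let $\gamma=\theta^2\alpha_0$. Let $K=0$ if $m_1=m$, and $K=K_1$
otherwise. Start with a table of $w=1$ cells. A cell holds a class and a
count, and class $k$ belongs in cell $k\bmod w$.
\item Collect arriving jobs in a buffer, and record the largest size seen.
Whenever the buffer has more than $2K$ jobs, and at the end of the stream,
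send all but its $K$ largest jobs to the table.
\item When the $j$-th job is sent to the table:
\begin{enumerate}[label=\alph*.]
\item Double $w$ and rebuild the table until $(1+\delta)^{w-1}\ge j^3/\gamma$
or $w$ exceeds the classes of all these $j$ jobs.
\item Count the job in its cell. If the cell holds a different class, keep
the larger class and discard the jobs of the smaller.
\end{enumerate}
\item Let $B$ consist of the buffer $H$, the jobs counted in the table with
class $k$ rounded to size $\floor{(1+\delta)^k}$, and a set $D$. For each
$e\ge0$ with $2^e\le n$, the set $D$ has $2^e$ jobs of size
$\floor{\gamma p_{max}/8^e}$, omitted if this size is $0$.
\end{enumerate}

\begin{lemma}\label{lem:sizes}
This algorithm computes a sketch with $O(1)$ amortized update time in
$O(K+\kappa\min\{\log\frac n{\epsilon\alpha_0},\log p_{max}\})$ words.
\end{lemma}

\begin{proof}
The space bound follows from Step 3a. Linear-time selection maintains the
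buffer in total time $O(n)$. All doublings together take time proportional to
the final value of $w$.

Suppose that two classes collide when the $j$-th job is sent. They differ by
at least $w$, so the first condition of Step 3a holds. Each discarded job
then has size less than $(1+\delta)^{1-w}p_{max}\le\gamma p_{max}/j^3$.
Consequently, if the $j'$-th job sent is ever discarded and
$2^e\le j'<2^{e+1}$, its size is at most $\floor{\gamma p_{max}/8^e}$. So $D$
dominates the discarded jobs, and $B$ dominates $N$. Moreover,
\[
P(D)\le\tfrac43\gamma p_{max},\qquad
\|F_D\|\le\sum_{e\ge0}2^e\sqrt{\gamma p_{max}/8^e}\le\sqrt{12\gamma p_{max}},
\]
so $\Err(F_D)\le14\theta\OPT(N)$.

Let $A=N\setminus H$, and let $A'$ be $A$ with all sizes multiplied by
$1+\delta$. Then $H\cup A'$ dominates $B\setminus D$. By
Lemma~\ref{lem:insert}(1), it remains to show that
$\OPT(H\cup A')\le(1+O(\theta))\OPT(N)$. If $m_1=m$, this follows from
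$f_i((1+\delta)w)\le f_i(w)+\delta w/\alpha_0\le(1+\theta)f_i(w)$.

Otherwise take an optimal SPT schedule of $N$ in which $M_i$ processes
$A_i\subseteq A$ and then its jobs from $H$. Replace $A_i$ by the set $A_i'$
defined by
\[
F_{A_i'}(x)=\floor{\frac{F_{A_i}(x/(1+\delta))}{1+\delta}} .
\]
A change of variable gives
$T_{A_i'}(r)\le\int(F_{A_i}-(1+\delta)r)^+\le T_{A_i}(r)$ for all $r\ge0$.
The case $r=0$ shows that no job of $H$ is delayed, so the cost does not
increase. Furthermore,
\[
F_{A'}(x)-\sum_iF_{A_i'}(x)\le\Delta\big(x/(1+\delta)\big),
\quad\text{where }\Delta=\delta F_N+m\mathbf 1_{[0,q(K_1))}
\]
and $q(K_1)$ refers to $N$. Stretching the argument multiplies $\Err$ by
$1+\delta$. Lemma~\ref{lem:insert}(2) and cases (1) and (2) of
Lemma~\ref{lem:errors} finish the proof.
\end{proof}

The buffer has $K_1=O(m\kappa)$ jobs when $m_1<m$. For large $m$ it is better
to round the values of $F_N$. The data structure below is the merge-and-prune
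summary of Zhang and Wang \cite{zw07}, in the one-sided form that we need.

\begin{lemma}\label{lem:ranks}
A sketch can be computed in $O(\kappa\log^3n)$ words with
$O(\log\kappa+\log\log n)$ amortized update time.
\end{lemma}

\begin{proof}
Divide the stream into epochs $e=0,1,\dots$ of $2^e$ jobs. Let $b_e$ be the
least integer with $2^{1-b_e}\le\delta/(2e+2)$. An arriving job is a summary
of level $0$. Whenever the current epoch has two summaries of the same level,
replace them by one summary of the next level. To form it, add their
functions $F$ and round each value up to $b_e$ significant binary digits.
This rounding is monotone and fixes $0$, so the result describes a job set.

A job of epoch $e$ takes part in at most $e$ merges, and
$(1+\delta/(2e+2))^e\le1+\delta$. The union $B$ of all summaries thus
satisfies $F_N\le F_B\le(1+\delta)F_N$. It is a sketch by
Lemmas~\ref{lem:insert}(2) and~\ref{lem:errors}(1).

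A summary of level $\ell$ has at most $\min\{2^\ell,2^{b_e}(\ell+2)\}$
distinct sizes, which is $O(\kappa\log^2n)$. There are $O(\log n)$ summaries
at any time. Merging sorted lists takes linear time, so the time per job is
$O(\sum_\ell\min\{1,2^{b_e-\ell}(\ell+2)\})=O(b_e)$.
\end{proof}

\subsection{Stage 2: Scheduling the Sketch on Few Machines}

In this subsection and the next, $\OPT$ means $\OPT(B)$. Let
$L=\frac1m\sum_rT_B(r)$ and $U=mL/\alpha_0$. Then
\[
L\le\OPT\le U.
\]
Indeed, every schedule costs at least $\frac12\int(F_B^2/m+F_B)$, and putting
all jobs on $M_1$ costs at most $U$.

For a parameter $K$, call the $K$ largest jobs of $B$ \emph{large} (all jobs,
if $|B|<K$), and call the others \emph{small}. From now on, $H$ and $A$
denote these two sets. Let $A$ have sizes $q_1<\dots<q_d$ with multiplicities
$n_1,\dots,n_d$.

The first algorithm is valid for every $m_1\ge1$. A \emph{plan} gives each
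large job a machine and a deadline. It also records a \emph{cap} $y_i$ on the
work that may precede the large jobs on $M_i$. The small jobs are placed by
an interval-indexed linear program, as in \cite{hssw97}, which is rounded in
the spirit of \cite{st93}. The pruning step adapts that of \cite{source}.

\medskip
\noindent\textbf{Algorithm for few machines}
\begin{enumerate}[label=\arabic*.]
\item Let $K=K_1$ and $u=\theta L/(K(K+1))$. Start with the empty plan, which
has cost $0$ and caps $y_i=U+K\alpha_0u$.
\item Treat the large jobs in non-increasing order of size. For a job of
size $p$:
\begin{enumerate}[label=\alph*.]
\item Extend each plan by each machine $M_i$ and each deadline
$t\in u\mathbb Z\cap[0,U+(K+1)u]$. Add $t$ to the cost and replace $y_i$ by
$\min\{y_i,W_i(t)\}-p$. Drop plans with a negative cap.
\item (Optional pruning, allowed if $m_1\ge m-1$.) Among plans that agree in
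cost and in $\floor{y_i/(\alpha_0u)}$ for all $i<m$, keep one with the
largest $y_m$.
\end{enumerate}
\item Let $t_h=(1+\theta)^h$ for $0\le h\le\ceiling{\log_{1+\theta}U}$. For
each complete plan, minimize $\sum t_hz_{ikh}$ over $z\ge0$ subject to
\[
\sum_{i,h}z_{ikh}=n_k\quad\forall k,\qquad
\sum_k\sum_{h'\le h}q_kz_{ikh'}\le\min\{W_i(t_h),y_i\}\quad\forall i,h.
\]
\item If this program is feasible, let
$G_i(x)=\sum_{k:q_k>x}\sum_hz_{ikh}$. Give $M_i$ its large jobs and the set
$A_i$ with $F_{A_i}=(\floor{G_i}-1)^+$. Obtain a schedule of $B$ by
Lemma~\ref{lem:insert}(2).
\item Return the best schedule found.
\end{enumerate}

\begin{lemma}\label{lem:few}
This algorithm returns a schedule of $B$ of cost $(1+O(\theta))\OPT$. Without
pruning it takes time $K_1^{O(K_1)}\Pi$ and space $\Pi$. With pruning it
takes time and space $K_1^{O(m)}\Pi$.
\end{lemma}

\begin{proof}
Take an optimal SPT schedule $S^*$. Break ties so that the large jobs come
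last on each machine, in the reverse of the order of Step 2. Let $w_i(j)$ be
the load of $M_i$ in $S^*$ after the first $j$ large jobs of that order are
deleted. Give a large job with completion time $C$ the deadline
$(\ceiling{C/u}+K)u$.

We claim that after $j$ jobs, some surviving plan has cost equal to the sum
of their deadlines and satisfies
\[
y_i\ge w_i(j)\ \text{ for all }i,\qquad
y_i\ge w_i(j)+(K-j)\alpha_0u\ \text{ for }i\le m_1 .
\]
This holds for $j=0$ because $P(B)\le U$. Suppose that job $j+1$ runs on
$M_i$ in $S^*$ and has deadline $t$. Then $W_i(t)\ge w_i(j)$, with a surplus
of at least $K\alpha_0u$ if $M_i$ is reliable. The corresponding extension
thus satisfies the inequalities with $w_i(j+1)$ in place of $w_i(j)$. Pruning
lowers each of $y_1,\dots,y_{m-1}$ by less than $\alpha_0u$ and does not
lower $y_m$. The claim follows.

For the resulting complete plan, the small jobs of $S^*$ give a feasible
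solution of the linear program when their completion times are rounded up to
values $t_h$. The cost of the plan plus the optimum of the program is
therefore at most $(1+\theta)\OPT+K(K+1)u\le(1+2\theta)\OPT$.

Step 4 does not exceed this total before Lemma~\ref{lem:insert} is applied.
First, $P(A_i)\le\int G_i\le y_i$, so the large jobs meet their deadlines
when they follow $A_i$. Second, regard $z_{ikh}$ as a mass of jobs with size
$q_k$ and deadline $t_h$. For real $s\ge0$, let $\tau(s)$ be the least
$t\in\{0,t_0,t_1,\dots\}$ such that the mass on $M_i$ with deadline after $t$
is at most $s$. Then $(G_i(x)-s)^+$ is at most the mass on $M_i$ with size
above $x$ and deadline at most $\tau(s)$. Integrating over $x$ gives
\[
T_{A_i}(r)\le\int(G_i-r-1)^+\le W_i(\tau(r+1)).
\]
Since $\tau$ is non-increasing,
$\sigma_i(A_i)\le\sum_{r\ge1}\tau(r)\le\int\tau=\sum_{k,h}t_hz_{ikh}$.

As $\sum_iG_i=F_A$, the shortfall $F_A-\sum_iF_{A_i}$ is at most $2m$, and it
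vanishes on $[q(K_1),\infty)$. Lemmas~\ref{lem:insert}(2)
and~\ref{lem:errors}(2) give the cost bound.

Finally, $m$ and $U/(\alpha_0u)$ are at most $K^{O(1)}$. Without pruning
there are $K^{O(K)}$ plans, and they can be generated one at a time. With
pruning, $K^{O(m)}$ plans survive each step.
\end{proof}

\subsection{Stage 2: Scheduling the Sketch on Many Machines}

Now assume $m_1\ge1/(\theta^2\alpha_0)$, and take $K=K_2$, which does not
depend on $m$. We first restrict the possible machines of the large jobs. We
then cover the small jobs by an average of schedules, and round this average
to one schedule.

For a nonempty $Z\subseteq H$, let $\mathcal M(Z)$ consist of the
$\min\{m,K^2+2K\}$ machines with the smallest $\sigma_i(Z)$, with ties broken
by index.

\begin{definition}
A \textbf{placement} is a partition $(H_1,\dots,H_m)$ of $H$ such that
$M_i\in\mathcal M(H_i)$ whenever $H_i\ne\emptyset$.
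\end{definition}

There are $K^{O(K)}$ placements. They can be listed one at a time by choosing
the nonempty blocks first and their machines afterwards.

\begin{lemma}\label{lem:place}
Some schedule of $B$ of cost $\sigma^\circ\le(1+O(\theta))\OPT$ assigns the
large jobs according to a placement.
\end{lemma}

\begin{proof}
Take an optimal schedule $S^*$. Consider in turn each machine $M_i$ whose set
$Z$ of large jobs in $S^*$ is nonempty and has $M_i\notin\mathcal M(Z)$. Then
$|\mathcal M(Z)|=K^2+2K$. In $S^*$, fewer than $K^2$ machines cost more than
$\OPT/K^2$, and at most $K$ machines hold large jobs. So $\mathcal M(Z)$
contains a machine of neither kind that has not been chosen before. Remove
all jobs from that machine and move $Z$ to it. The cost does not increase,
by the definition of $\mathcal M(Z)$ and because
$\sigma_i(X\cup Z)\ge\sigma_i(X)+\sigma_i(Z)$.

The removed jobs form a set $D$ of small jobs. By \eqref{eq:basic},
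$\|F_D\|\le K\sqrt{2\OPT/K^2}=\sqrt{2\OPT}$. Reinsert them using
Lemmas~\ref{lem:insert}(1) and~\ref{lem:errors}(3).
\end{proof}

Call this placement \emph{correct}. By the choice of $c_*$ we have
$\sigma^\circ+2\theta L\le2\OPT$. If $A$ is empty, trying all placements
already suffices, so let $d\ge1$. The next proof uses the drift-plus-penalty
method \cite{neely}.

\begin{lemma}\label{lem:average}
Given the correct placement, one can compute in time $\Pi$ a power of two $R$
and sets $A_i^t\subseteq A$, for $1\le i\le m$ and $1\le t\le R$, such that
\[
\frac1R\sum_{i,t}\sigma_i(H_i\cup A_i^t)\le\sigma^\circ+2\theta L,\qquad
\frac1R\sum_{i,t}F_{A_i^t}\ge\Big(1-\frac2m\Big)F_A .
\]
\end{lemma}

\begin{proof}
Write $c_k(X)$ for the number of jobs of size $q_k$ in $X\subseteq A$. Call
$X$ \emph{coarse} if each $c_k(X)$ is a multiple of $\ceiling{n_k/m^2}$. This
leaves at most $m^2+1$ choices for each $k$. In the schedule of
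Lemma~\ref{lem:place}, round the counts of small jobs down to obtain coarse
sets $A_i^\circ$. The cost does not increase, and
$\sum_ic_k(A_i^\circ)\ge(1-1/m)n_k$.

\emph{One machine.} Given prices $\pi_k\ge0$, define the \emph{value} of $X$
on $M_i$ as $\sigma_i(H_i\cup X)-\sum_k\pi_kc_k(X)$. We find a set whose
value exceeds that of $A_i^\circ$ by at most $\theta L/m$.

Build coarse sets by dynamic programming over $k=1,\dots,d$. Adding $c$ jobs
of size $q_k$ after load $w$ contributes $\sum_{r=1}^cf_i(w+rq_k)-\pi_kc$. A
last step adds the completion times of $H_i$. Round each contribution up to a
multiple of $\theta L/(m(d+1))$, and keep loads exact. After each step, drop
the states of rounded value above $2U$. For each remaining rounded value,
keep one state of least load.

Contributions are non-decreasing in $w$, and every prefix of $A_i^\circ$ has
rounded value at most $\sigma^\circ+\theta L\le2U$. By induction, some kept
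state has load and rounded value no greater than those of the corresponding
prefix of $A_i^\circ$. Hence the final state of least rounded value has the
required property. All values are at least $-\sum_k\pi_kn_k$, so the time is
$\Pi$ provided that $\sum_k\pi_kn_k\le\Pi L$.

\emph{The prices.} Let $\eta=2\theta L/(dm^2)$, and let $R$ be the least
power of two that is at least $2dm^4U/(\theta L)$. Start with
$Q^0=0\in\mathbb R^d$. In round $t$, compute each $A_i^t$ as above with
prices $\pi_k=\eta Q_k^{t-1}/n_k$, and set
\[
g_k^t=1-\frac1m-\frac1{n_k}\sum_ic_k(A_i^t),\qquad
Q_k^t=(Q_k^{t-1}+g_k^t)^+ .
\]
Since $-m\le g_k^t\le1$, we have $\sum_k\pi_kn_k\le\eta dR\le2RL$ in every
round, as required.

Let $\sigma^t=\sum_i\sigma_i(H_i\cup A_i^t)$. The vector $g$ belonging to the
sets $A_i^\circ$ has no positive entry. Summing the guarantee over the
machines therefore gives
$\sigma^t+\eta\langle Q^{t-1},g^t\rangle\le\sigma^\circ+\theta L$. In the
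Euclidean norm,
$|Q^t|^2\le|Q^{t-1}|^2+2\langle Q^{t-1},g^t\rangle+dm^2$. Summing over $t$,
\[
\sum_t\sigma^t+\frac\eta2|Q^R|^2\le R(\sigma^\circ+2\theta L)\le2RU .
\]
This proves the cost bound. It also gives $|Q^R|^2\le4RU/\eta\le R^2/m^2$,
and so $\sum_tg_k^t\le Q_k^R\le R/m$. Thus each size $q_k$ is used at least
$(1-2/m)n_k$ times on average.
\end{proof}

We round the average by repeated halving, a technique from discrepancy theory
\cite{lsv86}. Lemma~\ref{lem:insert}(2) requires a non-increasing bound on
the shortfall, so we must control the envelope
$G^*(x)=\sup_{y\ge x}|G(y)|$ of the error $G$. Kolmogorov's chaining argument
does this with no loss depending on the number of sizes.

\begin{lemma}\label{lem:halve}
Let $R$ be a power of two, and let sets $A_i^t$ be given with
$\bar\sigma=\frac1R\sum_{i,t}\sigma_i(H_i\cup A_i^t)<\infty$. One can choose
$A_i\in\{A_i^1,\dots,A_i^R\}$ for each $i$, deterministically and in
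polynomial time, so that
\[
\sum_i\sigma_i(H_i\cup A_i)\le\bar\sigma,\qquad
\Big\|\Big(\sum_iF_{A_i}-\frac1R\sum_{i,t}F_{A_i^t}\Big)^*\Big\|
\le35\sqrt{\bar\sigma}.
\]
\end{lemma}

\begin{proof}
Suppose that each machine has a list of $2s$ sets, and that the sum of all
their costs, divided by $2s$, is at most $\bar\sigma$. Split each list into
pairs, and let $(X_j,X_j')$ range over all pairs. Signs $\xi_j=\pm1$ select
one set from each pair. This changes the sum of the list averages of $F$ by
$Z/(2s)$, where $Z=\sum_j\xi_j(F_{X_j}-F_{X_j'})$. Put
\[
v=\sum_j\big(F_{X_j}^2+F_{X_j'}^2\big).
\]
This function is non-increasing, and $\int v\le4s\bar\sigma$ by
\eqref{eq:basic}.

Draw the signs from a four-wise independent family of polynomial size
\cite{abi86}. For $y\le y'$, the coefficient of $\xi_j$ in $Z(y)-Z(y')$ is a
difference of two nonnegative decrements. Its square is at most the sum of
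their squares. Since $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$, the squared
coefficients sum to at most $v(y)-v(y')$. Therefore
\begin{equation}\label{eq:fourth}
\mathbb E\,(Z(y)-Z(y'))^4\le3\,(v(y)-v(y'))^2 .
\end{equation}
In particular, $Z(y)=Z(y')$ whenever $v(y)=v(y')$.

Fix $x$ with $V=v(x)>0$. For each $\ell\ge0$, partition $[0,V]$ dyadically
into $2^\ell$ equal cells. For each cell that contains a value $v(y)$ with
$y\ge x$, choose one such $y$ as its representative. At level $0$, choose $y$
beyond all sizes, so that $Z(y)=0$. Link every other representative to the
representative of its parent cell.

Level $\ell\ge1$ has at most $2^\ell$ links, and $v$ changes by at most
$2^{1-\ell}V$ along each. By \eqref{eq:fourth}, the largest absolute change
of $Z$ along these links has fourth moment at most $12\cdot2^{-\ell}V^2$.
Since $v$ takes finitely many values, each $Z(y)$ with $y\ge x$ is a sum of
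such changes, at most one per level. Minkowski's inequality gives
\[
\big(\mathbb E\,Z^*(x)^4\big)^{1/4}
\le\sum_{\ell\ge1}(12\cdot2^{-\ell})^{1/4}\sqrt V\le10\sqrt V .
\]
Hence $\mathbb E\,Z^*(x)^2\le100v(x)$, which is also true when $v(x)=0$.
Integrating, $\mathbb E\|Z^*\|^2\le400s\bar\sigma$.

Search the family for signs with $\|Z^*\|/(2s)\le10\sqrt{\bar\sigma/s}$.
Negating all signs leaves $Z^*$ unchanged and selects the complementary sets.
One of these two selections does not increase the average cost, and we take
it. Repeat for $s=R/2,R/4,\dots,1$. The errors total at most
$10\sqrt{\bar\sigma}\sum_{e\ge0}2^{-e/2}\le35\sqrt{\bar\sigma}$.
\end{proof}

\noindent\textbf{Algorithm for many machines}
\begin{enumerate}[label=\arabic*.]
\item For each placement, run the procedure of Lemma~\ref{lem:average}. Skip
the placement if one of the dynamic programs has no surviving state.
\item Choose the sets $A_i$ by Lemma~\ref{lem:halve}. Turn the schedule
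$(H_i\cup A_i)_i$ into a schedule of $B$ by Lemma~\ref{lem:insert}(2).
\item Return the best schedule found.
\end{enumerate}

\begin{lemma}\label{lem:many}
If $m_1\ge1/(\theta^2\alpha_0)$, this algorithm returns a schedule of $B$ of
cost $(1+O(\theta))\OPT$ in time $K_2^{O(K_2)}\Pi$ and space $\Pi$.
\end{lemma}

\begin{proof}
Each placement takes time $\Pi$. For the correct one, the schedule
$(H_i\cup A_i)_i$ costs at most $\sigma^\circ+2\theta L\le2\OPT$. Let
$\Delta(x)=\sup_{y\ge x}(F_A(y)-\sum_iF_{A_i}(y))^+$. This function vanishes
on $[q(K_2),\infty)$. By Lemmas~\ref{lem:average} and~\ref{lem:halve} and by
\eqref{eq:basic},
\[
\|\Delta\|\le\tfrac2m\|F_A\|+35\sqrt{2\OPT}=O(\sqrt{\OPT}).
\]
Now apply Lemmas~\ref{lem:insert}(2) and~\ref{lem:errors}(3).
\end{proof}

The two stages together give the main result.

\begin{theorem}\label{thm:main}
Let $\epsilon,\alpha_0\in(0,1]$ and $1\le m_1\le m$. The problem
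$P,\alpha_{i\le m_1,k}\ge\alpha_0\mid stream\mid\sum C_j$ has a deterministic
one-pass $(1+\epsilon)$-approximation algorithm that needs no advance
information about $n$ or $p_{max}$. The stream can be read within either of
the following bounds:
\begin{enumerate}
\item $O(\kappa\min\{\log\frac n{\epsilon\alpha_0},\log p_{max}\})$ words,
plus $O(m\kappa)$ words if $m_1<m$, and $O(1)$ amortized update time;
\item $O(\kappa\log^3n)$ words and $O(\log\kappa+\log\log n)$ amortized
update time.
\end{enumerate}
After the pass, the value can be computed within the following bounds, where
$c_0$ is an absolute constant:
\begin{enumerate}[resume]
\item if $m_1\ge c_0/(\epsilon^2\alpha_0)$, time
$(\frac2{\epsilon\alpha_0})^{O((\epsilon\alpha_0)^{-2})}\,\Pi$ and space
$\Pi$;
\item if $m_1\ge m-1$, time and space
$(\frac2{\epsilon\alpha_0})^{O(\min\{m,(\epsilon\alpha_0)^{-2}\})}\,\Pi$;
\item in all cases, time $(2m\kappa)^{O(m\kappa)}\,\Pi$ and space $\Pi$.
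\end{enumerate}
\end{theorem}

\begin{proof}
Compute a sketch $B$ by Lemma~\ref{lem:sizes} or~\ref{lem:ranks}. Return the
cost of the schedule of $B$ given by Lemma~\ref{lem:few}
or~\ref{lem:many}. This cost is at least $\OPT(B)\ge\OPT(N)$. It is at most
$(1+O(\theta))\OPT(N)$, and hence at most $(1+\epsilon)\OPT(N)$ for small
enough $c_*$.

Item 3 is Lemma~\ref{lem:many} with $c_0=c_*^{-2}$. Item 5 is
Lemma~\ref{lem:few} without pruning. For item 4, use Lemma~\ref{lem:few} with
pruning if $m\le K_2$, in which case
$K_1\le(2/(\epsilon\alpha_0))^{O(1)}$. Otherwise
$m_1\ge K_2\ge1/(\theta^2\alpha_0)$, and item 3 applies.
\end{proof}

A second pass recovers a schedule of the original jobs.

\begin{theorem}
Suppose that the sketch in Theorem~\ref{thm:main} has $d'$ distinct sizes. A
second pass, in any order, can output a machine and a start time for each
arriving job so that the cost is at most $(1+\epsilon)\OPT(N)$. It stores
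$O(md')$ words, and each job takes $O(\log d')$ time and one evaluation of
some $f_i$.
\end{theorem}

\begin{proof}
Regard the jobs in the computed schedule of $B$ as slots. Slots of equal size
are consecutive on each machine. For each such run, store the number of free
slots and the load $w$ that precedes the first free one. Keep the available
sizes in a search tree, each with a list of its runs. Give a job of size $p$
a free slot of the least available size $q\ge p$, and start it at $f_i(w)$.
The job ends no later than the slot does.

It remains to check that the free slots $B'$ continue to dominate the unread
jobs $N'$. Only $x\in[p,q)$ needs attention. No free slot has a size in
$[p,q)$, so before the assignment
$F_{B'}(x)=F_{B'}(p-1)\ge F_{N'}(p-1)\ge F_{N'}(x)+1$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Space}

In set disjointness, two players hold $X,Y\in\{0,1\}^k$ and must decide
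whether $X_\ell=Y_\ell=1$ for some $\ell$. Every randomized protocol with
success probability $2/3$ exchanges $\Omega(k)$ bits \cite{ks92}.

\begin{theorem}\label{thm:space}
Let $\epsilon,\alpha_0\in(0,1]$ and $1\le m_1\le m/2$. An algorithm that
makes $O(1)$ passes and returns a $(1+\epsilon)$-approximation with
probability $2/3$ must keep $\Omega(\min\{\kappa,m\})$ bits while reading the
stream. This holds even if the profiles are known in advance, $n\le2m$, and
$p_{max}=O(m/\epsilon)$.
\end{theorem}

\begin{proof}
We may assume $\min\{\kappa,m\}\ge52$. Put
\[
s=\floor{\sqrt{\alpha_0m/m_1}},\quad\beta=\frac{s+1}{\alpha_0},\quad
h=\floor{\frac{12\epsilon m}\beta}+1,\quad k=\floor{\frac m{4h}} .
\]
Then $\beta\ge2$, because $s\ge1$ when $\alpha_0>1/2$. Also
$\beta\ge\epsilon\kappa$, so $k\ge\floor{\min\{\kappa,m\}/52}$. Let
$a=\ceiling{(2k+3)/\epsilon}$ and $a'=a+2k+2<(1+\epsilon)a$.

The reliable machines have constant capacity $\alpha_0$. For each
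$1\le\ell\le k$, there are $h$ machines that shut down permanently at time
$a+2\ell$ and $h$ that do so at time $a+2\ell+1$. Until then they have
capacity $1$. These $2hk\le m-m_1$ machines will each have room for at most
one job. Any other machines have capacity $0$.

For each $\ell$, the first player supplies $h$ jobs of size $a+2\ell+X_\ell$,
and the second supplies $h$ jobs of size $a+2\ell+Y_\ell$. The second player
also supplies $sm_1$ jobs of size $a'$. Let
$V=2hk+m_1s(s+1)/(2\alpha_0)\le2m$.

If $X$ and $Y$ are disjoint, put $s$ jobs of size $a'$ on each reliable
machine. The remaining jobs fit on the $2hk$ machines that shut down. So
$\OPT(N)\le a'V$, and a correct answer is at most
$(1+\epsilon)^2aV\le a(V+6\epsilon m)$.

If $X_\ell=Y_\ell=1$, then $2h(k-\ell)+2h+sm_1$ jobs have size at least
$a+2\ell+1$. Only $2h(k-\ell)+h$ unrestricted machines can finish such a job.
So at least $sm_1+h$ jobs run on reliable machines. The $r$-th job on a
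reliable machine ends no earlier than $ra/\alpha_0$, and no job ends before
$a$. Hence
\[
\OPT(N)\ge a(V+h(\beta-1))\ge a(V+h\beta/2)>a(V+6\epsilon m).
\]
The players can thus decide disjointness by exchanging the memory of the
algorithm $O(1)$ times.
\end{proof}

So item 2 of Theorem~\ref{thm:main} is optimal up to polylogarithmic factors
when $m_1\le m/2$ and $\kappa\le m$. For example, with one reliable machine
and fixed $\epsilon$ and $\alpha_0$, the memory needed is $\sqrt m$ up to
such factors.

\subsection{Time}

We use the Euclidean form of a theorem of Charikar, Newman and Nikolov
\cite{cnn11}. Given a $0/1$ matrix $G$ with $k$ columns and $\mu=O(k)$ rows,
it is NP-hard to distinguish between two cases: $Gy=0$ for some
$y\in\{\pm1\}^k$, and $|Gy|^2=\Omega(k^2)$ for all $y\in\{\pm1\}^k$.

\begin{theorem}\label{thm:hard}
Let $m$ be part of the input, let $m_1=\alpha_0=1$, and let the jobs be given
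by sizes and multiplicities in binary. For some absolute constant
$\epsilon_0>0$, computing a $(1+\epsilon_0)$-approximation is NP-hard.
\end{theorem}

\begin{proof}
Append $k$ zero columns to $G$, and then append the complement of every row.
Call the resulting $2\mu\times2k$ matrix $(a_{si})$. Let
$b_s=\frac12\sum_ia_{si}$, so that $\sum_sb_s=\mu k$. Put
\[
\rho=4k,\quad w_s=\rho^{2\mu+2+s},\quad\nu_s=\rho^{2\mu+2-s},\quad
V=\nu_sw_s=\rho^{4\mu+4}.
\]
There is one unrestricted machine for each column $i$. It has capacity
$a_{si}$ during the \emph{window} $[w_s,2w_s]$, for $1\le s\le2\mu$. It has
capacity $1$ from time $w_{2\mu+1}$ until its total work since time $0$
reaches $\mu V$. At all other times its capacity is $0$.

There are $k$ \emph{blockers} of size $\mu V$. For each $s$, there are
$b_s\nu_s$ jobs of \emph{type} $s$ and size $w_s/\nu_s=\rho^{2s}$. This
instance has polynomial encoding length. For a set $X$ of columns, write
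$a_s(X)=\sum_{i\in X}a_{si}$ and $\Delta_s=b_s-a_s(X)$.

Suppose that $Gy=0$. Extend the columns with $y_i=1$ by appended columns to a
set $X$ of size $k$. Then every $\Delta_s$ is $0$. Put one blocker on each
unrestricted machine outside $X$. On the machines of $X$, fill each window of
capacity $1$ with $\nu_s$ jobs of its type. A blocker ends by time
$\mu V+w_{2\mu+1}$, and a filled window costs $\frac32V+\frac12w_s$. The
total is at most $(\frac52\mu k+1)V$.

Now consider any schedule of finite cost, and let $e$ be the number of
blockers on the reliable machine. Every other blocker uses up an entire
machine. Let $X$ be the set of the remaining $k+e$ unrestricted machines. The
blockers cost at least $\mu V(k+e(e-1)/2)$.

For $0\le t\le\rho$, the number of jobs of type $s$ finished by time $tw_s$
is at most
\[
\nu_s\big(t+1+a_s(X)\min\{(t-1)^+,1\}\big).
\]
The three terms account for the reliable machine, all earlier windows, and
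window $s$. Integrate the number of unfinished jobs separately over
$t\in[0,2]$ and $t\in[2,\rho]$, noting that $\Delta_s\le k$. This shows that
the jobs of type $s$ cost at least
\[
V\big(2b_s-4-\tfrac12a_s(X)+\tfrac12((\Delta_s-3)^+)^2\big)
\ge V\big(\tfrac32b_s+\tfrac12\Delta_s+\tfrac14(\Delta_s^+)^2-9\big).
\]

For an original row $s$ and its complement $\bar s$, we have
$\Delta_s+\Delta_{\bar s}=-e$. Hence
\[
(\Delta_s^+)^2+(\Delta_{\bar s}^+)^2\ge((|\Delta_s|-e)^+)^2
\ge\tfrac12\Delta_s^2-e^2 .
\]
Define $y\in\{\pm1\}^k$ by $y_i=1$ exactly when $i\in X$. Then
$\Delta_s=-(Gy)_s/2$ on the original rows. Adding all these bounds, the cost
is at least
\[
V\big(\tfrac52\mu k+\tfrac1{32}|Gy|^2+\mu(\tfrac14e^2-e-18)\big)
\ge V\big(\tfrac52\mu k+\tfrac1{32}|Gy|^2-19\mu\big).
\]
Suppose that $|Gy|^2=\Omega(k^2)$ for all $y$. Since $\mu=O(k)$, this lower
bound exceeds $(\frac52\mu k+1)V$ by a constant factor for all large $k$.
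\end{proof}

Thus, unless $P=NP$, the task of Stage 2 cannot be solved within the time of
item 3 of Theorem~\ref{thm:main} for all $m_1\ge1$. The number of jobs in the
reduction is exponential in $m$, so Theorem~\ref{thm:hard} does not exclude
time polynomial in $n$.

\section{Conclusions}

One machine with guaranteed capacity is enough for a one-pass approximation
scheme for total completion time. The time after the pass is polynomial in
$m$ and $\log n$, for fixed $\epsilon$ and $\alpha_0$, if at most one machine
is unrestricted or if at least $c_0/(\epsilon^2\alpha_0)$ machines are
reliable. The size of the sketch is nearly optimal when $m_1\le m/2$ and
$\kappa\le m$.

Two questions remain. Our space lower bound uses unrestricted machines, so
the optimal space for $m_1=m$ is not settled here. We also do not know whether
the case of one reliable machine among arbitrarily many has an approximation
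scheme whose time is polynomial in $m$ and $n$.

\end{document}
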